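# Directed Paths: An Elementary Proof of Strong Completeness for Semantics in Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Semantics in Inference* (SI) algorithm of Butz, Yan and Madsen tests whether a potential built by variable elimination in a discrete Bayesian network is a conditional of the joint distribution, restricted to the evidence. Their main theorem states that the test is correct outside a measure zero set of probability tables. Their proof rests on a separate soundness theorem and on Meek's faithfulness theorem. We give a self-contained proof that invokes neither, under the usual and necessary convention that every variable has at least two values. When SI rejects a potential, copying a value along one directed path makes any prescribed conditional probability zero, while the corresponding entry of the potential stays positive. It follows that, for almost all tables, a rejected potential differs from the conditional at every entry consistent with the evidence.

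## 1 Introduction

In [4], Butz, Yan and Madsen took up a question discussed by Koller and Friedman [7]: which intermediate factors of variable elimination are conditional probabilities of the network's joint distribution? Their SI algorithm answers it with one d-separation test. Their main result, *strong completeness* [4, Theorem 4], says that the answer is right for almost every choice of conditional probability tables.

The proof printed in [4] is brief because its work is done elsewhere. One direction is a soundness theorem whose proof is omitted. The other appeals to Meek's theorem [8] that almost every discrete Bayesian network has exactly the independencies given by d-separation (see [1] for later work on that theorem). Meek's proof reduces an active trail to a singly connected subgraph, propagates dependence through it by the weak transitivity and intersection rules, and then uses the fact that a nonzero polynomial vanishes only on a null set. After that, one must still pass from a dependence to an inequality between potentials.

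In this paper, we keep only the fact about polynomials and apply it directly to the equation in question. The proof uses no conditional independence statement and no case analysis of v-structures. Its one construction compares a positive number with zero.

Several ingredients are due to others. Proving an almost-everywhere statement from one example and Okamoto's lemma [9] is the method of [8]. Examples that carry dependence along a single trail come from the completeness proof for d-separation [6]. Lemma 1 is essentially in [3,4], and is proved again here. As we recall them, [2] gives a sufficient condition in terms of topological orderings, and [5] proves soundness and completeness of SI and offers a simpler graphical version of it. We could not consult these two papers, and we claim no novelty for the graphical criterion in Lemma 2 or for soundness. Our contribution is the direct route to strong completeness through Lemma 4.

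## 2 Inference

Let $U$ be a finite set of variables. As in [8], each has a finite domain with at least two values. A *Bayesian network* $(B,C)$ consists of a directed acyclic graph $B$ on $U$ and a set $C$ of conditional probability tables (CPTs) $p(v|P(v))$, where $P(v)$ is the set of parents of $v$. For $W\subseteq U$, write

$$\Pi_W=\prod_{v\in W}p(v|P(v)).$$

The joint distribution is $p(U)=\Pi_U$. The sets $P(W)$, $A(W)$ and $D(W)$ consist of the variables *outside* $W$ that are, respectively, parents, ancestors and descendants of some member of $W$.

Fix $B$ and the domains. Omitting one entry from each conditional distribution in each CPT leaves $m$ free entries, and identifies the choices of $C$ with a full-dimensional polytope in $\mathbb R^m$. *Measure zero* refers to Lebesgue measure on this polytope, for each graph and choice of domains. This is its meaning in [8], from which [4] takes it.

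*Variable elimination* (VE) [10] starts from the list of CPTs. For each variable $v$ observed to equal $\lambda$, it multiplies the CPTs involving $v$ by the indicator $1(v=\lambda)$, called an *evidence potential*. It then takes the unobserved non-query variables in some order. For each such $v$, it replaces all potentials involving $v$ by their product, summed over $v$. Finally, it multiplies the remaining potentials.

A *potential built by VE* is any factor, partial or full product, or sum arising in this process. The normalization that then answers the query is not an input to SI.

## 3 Semantics and Dependence

We first show why the argument should concern individual entries.

Our running example, from [4,7], has arcs $a\to b\to c\to d$ and $a\to d$. Eliminating $a$ yields

$$N=\sum_a p(a)\cdot p(b|a)\cdot p(d|a,c). \tag{1}$$

Since $p(b,c,d)=N\cdot p(c|b)$, positive CPTs give

$$p(b,d|c)=N\cdot\frac{p(c|b)}{p(c)}. \tag{2}$$

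On this example, the argument of [4] deduces from Meek's theorem that $b$ and $c$ are almost always dependent. It concludes that $N$ and $p(b,d|c)$ differ on the entries selected by the evidence.

Dependence alone does not give that conclusion. Let $b$ be binary, let $c$ take the values $0,1,2$, and set

$$p(c|b=0)=(\tfrac13,\tfrac16,\tfrac12),\qquad p(c|b=1)=(\tfrac13,\tfrac12,\tfrac16).$$

Then $b$ and $c$ are dependent, yet by (2) the two tables agree on all entries selected by the evidence $c=0$. Such CPTs are exceptional, but this needs proof. Lemma 4 will handle every entry, and hence all evidence.

Equation (2) also shows that the convention on domains is necessary. If $c$ had one value, then $N=p(b,d|c)$ would always hold, although SI rejects (1), as we shall see.

## 4 Potential Structure

For a potential $\psi$ built by VE, let $W$ be the set of variables whose CPTs went into $\psi$, let $S$ be the set of variables summed out in building it, and let $\gamma$ be the product of the evidence potentials used. Put

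$$X=W-S,\qquad Y=P(W).$$

**Lemma 1.** *The set $W$ contains every variable in $S$ and all its children, and*

$$\psi=\gamma\cdot N,\qquad\text{where } N=\sum_S\Pi_W .$$

*Proof.* At each stage of VE, each CPT has gone into exactly one current potential. When $v$ is summed out, all potentials involving $v$ have been multiplied together, so the CPTs of $v$ and of its children are inside the sum. No factor multiplied in later involves $v$, so the sum can be extended over all such factors. Observed variables are never summed out, so the evidence potentials can be moved outside all sums. ∎

The expression $\gamma\cdot N$ is the *evidence normal form* of [4], where $N$ is written $\psi(X|Y)$. Both $N$ and $\gamma$ are functions of the configurations $(x,y)$ of the disjoint sets $X$ and $Y$. At least one configuration agrees with the evidence, and there $\gamma=1$.

For example, (1) has $W=\{a,b,d\}$, $S=\{a\}$, $X=\{b,d\}$ and $Y=\{c\}$.

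## 5 Deciding Semantics

We now state the algorithm of [4]. It uses d-separation only with an empty conditioning set: $I_B(X_1,\emptyset,Y)$ means that every trail from $X_1$ to $Y$ contains a v-structure $\to v\leftarrow$.

**Algorithm 1.** SI($\psi$)

1. Determine $W$, $X$ and $Y$ as in Section 4.
2. Set $Z=A(W)\cap D(W)$ and $X_1=X\cap P(Z)$.
3. If $I_B(X_1,\emptyset,Y)$ holds, return $p_B(X|Y)$. Otherwise, return $\phi_B(X|Y)$.

The label $p_B$ asserts that $N$ is the conditional $p(X|Y)$, and the label $\phi_B$ rejects this. The outcome depends only on whether $Z$ is empty.

**Lemma 2.** *If $Z=\emptyset$, then SI returns $p_B(X|Y)$. If $Z\neq\emptyset$, then SI returns $\phi_B(X|Y)$, and $B$ has a directed path*

$$v_0\to v_1\to\cdots\to v_k,\qquad v_0\in X,\quad v_k\in Y,\quad v_1,\ldots,v_k\notin W. \tag{3}$$

*Proof.* If $Z=\emptyset$, then $X_1=\emptyset$ and the test holds vacuously.

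Otherwise, some directed path leaves $W$ and returns to it. Take a segment $v_0\to\cdots\to v_{k+1}$, $k\ge1$, that meets $W$ exactly at its two ends. Then $v_1\in Z$ and $v_k\in Y$. Since $v_0$ has a child outside $W$, Lemma 1 gives $v_0\notin S$, so $v_0\in X\cap P(Z)=X_1$. The directed path from $v_0$ to $v_k$ has no v-structure, so the test fails. ∎

In the example, $b\to c\to d$ leaves $W$ and returns. Thus $Z=\{c\}$, the path (3) is $b\to c$, and SI returns $\phi_B(b,d|c)$.

## 6 Strong Completeness

We compare $p(x,y)$ with $N(x,y)\cdot p(y)$ in the two cases of Lemma 2.

**Lemma 3.** *If $Z=\emptyset$, then $p(X,Y)=N\cdot p(Y)$ for every choice of CPTs.*

*Proof.* If a set $R$ contains the parents of all its members, then $p(R)=\Pi_R$. To see this standard fact, sum the other variables out of $\Pi_U$ in reverse topological order. Each, at its turn, occurs only in its own CPT, which sums to one.

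Let $A=A(W)$. The set $A\cup W$ contains the parents of its members. So does $A$, since a member of $A$ with a parent in $W$ would lie in $Z$. Hence

$$p(A\cup W)=\Pi_W\cdot\Pi_A=\Pi_W\cdot p(A).$$

Now $Y\subseteq A$, and $\Pi_W$ involves only $W\cup Y$. Summing over $S$ and $A-Y$ gives the claim. ∎

**Lemma 4.** *If $Z\ne\emptyset$, then for every configuration $(x,y)$ there is a choice of CPTs with*

$$p(x,y)=0<N(x,y)\cdot p(y).$$

*Proof.* Take the path (3). Since $v_0\notin Y$ has at least two values, some configuration $u$ of $U$ agrees with $y$ and differs from $x$ at $v_0$. Write $u_i$ for the value of $v_i$ in $u$.

For $i=1,\ldots,k$, make the CPT of $v_i$ deterministic: $v_i$ equals $u_i$ if $v_{i-1}=u_{i-1}$, and equals a fixed other value if not. Make all remaining CPTs uniform.

The CPTs of $W$ are uniform, so $N(x,y)>0$. Every CPT is positive at $u$, so $p(y)\ge p(u)>0$. Finally, in a configuration of positive probability, $Y=y$ forces $v_k=u_k$, then $v_{k-1}=u_{k-1}$, and so on down to $v_0=u_0$. This excludes $X=x$, so $p(x,y)=0$. ∎

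Recall (1), with binary variables, and consider the entry $b=0$, $d=0$, $c=1$. The construction lets $c$ copy $b$ and makes the other CPTs uniform. This entry of $N$ is $1/4$, whereas $p(b=0,d=0|c=1)=0$.

We need one elementary fact [9]: *the zero set of a nonzero real polynomial on $\mathbb R^m$ has Lebesgue measure zero.* Indeed, regard it as a polynomial in the last variable. By induction on $m$, its leading coefficient vanishes only on a null set. Off that set there are finitely many roots in the last variable, and Fubini's theorem applies.

**Theorem 1.** *Fix a directed acyclic graph $B$ and finite domains of size at least two. Outside one measure zero set of choices of CPTs, the following holds for every query, evidence and elimination ordering, and every potential $\psi=\gamma\cdot N$ built by VE:*

$$\psi=\gamma\cdot p(X|Y)\iff\text{SI returns }p_B(X|Y).$$

*Outside the same set, if SI returns $\phi_B(X|Y)$, then $N(x,y)\neq p(x|y)$ for every $(x,y)$.*

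*Proof.* For each potential with $Z\neq\emptyset$ and each $(x,y)$, the difference

$$N(x,y)\cdot p(y)-p(x,y) \tag{4}$$

is a polynomial in the $m$ free CPT entries. By Lemma 4, it is not the zero polynomial. It is determined by $W$, $S$, $x$ and $y$, so only finitely many such polynomials occur. Discard their zero sets, along with the choices of CPTs having a zero entry. The discarded set has measure zero. For every remaining choice, $p(U)$ is positive, so all conditionals are defined.

If SI returns $p_B(X|Y)$, then $Z=\emptyset$ by Lemma 2, and Lemma 3 gives $\psi=\gamma\cdot p(X|Y)$.

If SI returns $\phi_B(X|Y)$, then $Z\ne\emptyset$, so (4) is nonzero and $N(x,y)\ne p(x|y)$ for every $(x,y)$. Taking a configuration at which $\gamma=1$ gives $\psi\ne\gamma\cdot p(X|Y)$. ∎

The first assertion of Theorem 1 is Theorem 4 of [4]. The second adds that, for almost all CPTs, a rejected potential has no correct entry among those consistent with the evidence. The CPTs built in Lemma 4 contain zeros, which is harmless: they serve only to show that the polynomial (4) is nonzero.

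## 7 Conclusion

Strong completeness of SI comes down to whether a directed path leaves $W$ and returns. If none does, the CPTs of $W$ factor out of an ancestral marginal. If one does, copying a value along it refutes the desired equation at any chosen entry, and a polynomial equation that fails once fails almost everywhere. The same argument proves soundness and completeness [4, Theorems 2 and 3], which follow from Lemma 2 together with Lemmas 3 and 4, respectively.
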